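# Exact Finite Reduction of Generic Infinite Families of Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for sets defined by infinitely many constraints are usually implemented on a fixed grid of constraints. A safety guarantee then costs a margin, and the grid grows as the margin shrinks. This paper shows that both costs are generically avoidable. Consider a generic smooth family of constraints on $\mathbb R^n$, indexed by a compact semialgebraic set of any dimension. We prove that $n$ samples, moving continuously with the state, capture every active constraint. Under strict feasibility on the boundary, they yield a continuous filter that renders the entire safe set invariant. If the safe set is well-posed, it is also cut out exactly by $n^2$ continuously differentiable barrier functions with the original active gradients, and by $n$ such functions when the index is scalar. The number $n$ is optimal, and for $n\ge3$ these functions cannot in general be twice continuously differentiable. For analytic or generic backup control barrier functions with a compact safe set, we obtain a finite filter that is feasible under input bounds and is continuous and safe wherever the constraints hold strictly, with no strict feasibility assumption.

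## I. Introduction

Control barrier functions (CBFs) [1] turn a state constraint into a linear inequality on the input. Many safety specifications consist of a continuum of constraints, such as one for each point of a rigid body or for each value of an uncertain parameter. Backup CBFs [3], [4] impose one for each time along a predicted trajectory.

Cohen, Ong, Mestres, and Ames [2] developed CBF theory in this setting. They characterized invariance, proved continuity of the semi-infinite safety filter, and asked whether finitely many constraints can replace the infinite family. Their reduction [2, Prop. 5] tightens the inequalities by a margin $\epsilon$ and samples a $p$-dimensional index set at on the order of $\epsilon^{-p}$ points. Implementations of backup CBFs also rely on collocation [5], while the recent feasibility and existence results of [6] concern the semi-infinite program itself.

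Exact reductions are classical near nondegenerate points. The local reduction method of semi-infinite programming [7] follows each nondegenerate minimizing index by the implicit function theorem, and predictive CBFs [8] use a related idea. This method fails where minimizers merge, which can happen stably from state dimension three onward; see [9] for the generic local structure of semi-infinite feasible sets. Even without merging, different regions need different local functions, and their number is not controlled by the dimension. Smoothing [10] gives a global finite description but changes the set. In real algebraic geometry, an $n$-dimensional polyhedron is cut out by $n$ polynomial inequalities [11], but no condition is placed there on the gradients, which CBF theory needs.

We give a global and exact reduction whose size depends only on the state dimension. For generic smooth families, we construct $n$ continuously moving samples (Theorem 1) and, for well-posed sets, finitely many barrier functions (Theorem 2). Proposition 2 shows the limits of these statements. We then derive finite safety filters under strict feasibility (Theorem 3) and for backup CBFs (Theorem 4). These are existence results. Evaluating the samples involves locating the minimizing indices, and we do not bound the cost of doing so.

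The proofs borrow three known devices. Colliding points are handled by limits of interpolation conditions, as in the multijet bundles of Ancona and Letendre [12]. Multisets are embedded as retracts of Euclidean space, following Almgren (see [13]). The barrier functions are assembled with Whitney's partition of unity [14].

## II. Background and Problem Formulation

Consider the control affine system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
with $f,g$ locally Lipschitz and $\mathcal U\subseteq\mathbb R^m$ nonempty, closed, and convex. Let $\mathcal T\subset\mathbb R^p$ be a nonempty compact semialgebraic set, such as a box, a sphere, a rotation group, or a finite union of these. Given $h\in C^\infty(\mathbb R^p\times\mathbb R^n)$, define
$$H(x)=\min_{\tau\in\mathcal T}h(\tau,x),\qquad \mathcal S=\{x\mid H(x)\ge0\}.\tag{2}$$
Let $\mathcal M(x)$ be the set of minimizers in (2). For $x\in\mathcal S$, let $\mathrm{Act}(x)=\{\tau\in\mathcal T\mid h(\tau,x)=0\}$. The symbol $\nabla$ denotes the derivative in $x$, and $\dot h(\tau,x,u)=\nabla h(\tau,x)(f(x)+g(x)u)$. By Danskin's theorem, $H$ is locally Lipschitz with directional derivative
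$$H'(x;v)=\min_{\tau\in\mathcal M(x)}\nabla h(\tau,x)v.\tag{3}$$

**Assumption 1** (Well-posedness [2]). Whenever $H(x)=0$, some $v\in\mathbb R^n$ satisfies $\nabla h(\tau,x)v>0$ for all $\tau\in\mathrm{Act}(x)$.

Under this assumption $\partial\mathcal S=\{H=0\}$, and the tangent cone of $\mathcal S$ at $x$ is $\{v\mid\nabla h(\tau,x)v\ge0,\ \forall\tau\in\mathrm{Act}(x)\}$.

Let $\mathrm{Sym}^N$ be the space of multisets of $N$ points of $\mathbb R^p$, that is, $(\mathbb R^p)^N$ modulo permutations. We add and compare multisets as sums of Dirac masses, and write $\tau\in\mu$ if $\tau$ occurs in $\mu$. Since an optimization problem does not depend on the order of its constraints, the first notion of reduction is unordered.

**Definition 1** (Sampling). An *$N$-sampling* is a continuous map $\mu:\mathbb R^n\to\mathrm{Sym}^N$ such that $\mu(x)$ contains $\mathcal M(x)$ for all $x$ in a neighborhood of $\{H=0\}$.

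**Definition 2** (Exact description). Functions $G_1,\dots,G_N\in C^1(\mathbb R^n)$ form an *exact description* if $\mathcal S=\{x\mid G_i(x)\ge0,\ \forall i\}$ and, at every $x\in\partial\mathcal S$,
$$\{\nabla G_i(x)\mid G_i(x)=0\}=\{\nabla h(\tau,x)\mid\tau\in\mathrm{Act}(x)\}.\tag{4}$$

Condition (4) is essential. Every closed set is the superlevel set of one smooth function, but its gradient may vanish on the boundary and say nothing about invariance. With (4), the finite family inherits well-posedness, the boundary test for invariance [2, Thm. 1], and strict feasibility.

Our goals are:

1. a criterion for the existence of an $N$-sampling, and its verification with $N=n$ for generic $h$;
2. exact descriptions whose size does not depend on $\mathcal T$;
3. finite safety filters for the full safe set, including for backup CBFs.

## III. Sampling Under Infinite Constraints

A sample cannot jump, so a point at which several minimizers merge must hold several samples. The following definition records this requirement.

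**Definition 3** (Weight). Let $Y$ be a metric space, $K\subset\mathbb R^p$ compact, and $\Gamma\subseteq K\times Y$ closed, with fibers $\Gamma_y\subseteq K$. A *weight* is a function $w:\Gamma\to\{1,2,\dots\}$ such that each $(\tau,y)\in\Gamma$ has a neighborhood $O\times V$ with
$$\sum_{\tau'\in O\cap\Gamma_{y'}}w(\tau',y')\le w(\tau,y),\qquad\forall y'\in V.\tag{5}$$
Its *mass* is $\sup_y\sum_{\tau\in\Gamma_y}w(\tau,y)$.

This local requirement turns out to be the only obstruction.

**Proposition 1** (Sampling criterion). *There is a continuous $\mu:Y\to\mathrm{Sym}^N$ with $\mu(y)$ containing $\Gamma_y$ for every $y$ if and only if $\Gamma$ has a weight of mass at most $N$.*

*Proof.* **Necessity.** The multiplicity of $\tau$ in $\mu(y)$ is such a weight.

**Sufficiency.** Let $\nu(y)=\sum_{\tau\in\Gamma_y}w(\tau,y)\delta_\tau$. Closedness of $\Gamma$ and (5) give:
$$y_l\to y\ \Longrightarrow\ \text{a subsequence of }\nu(y_l)\text{ converges to some }\nu'\le\nu(y).\tag{6}$$
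Hence the size $|\nu(y)|$ is upper semicontinuous, and $\nu$ is continuous on each level set of its size.

Let $\Phi(\nu)\in\mathbb R^D$ list the moments $\int\tau^a\,d\nu$ for $1\le|a|\le2N$. This map is additive. On $\mathrm{Sym}^j$, with $1\le j\le N$, it is continuous and proper. It is also injective there, because Newton's identities recover the projection of $\nu$ to every line. Its image is closed, semialgebraic, and contractible (scale all points to the origin). Such a set is triangulable [15], hence an absolute retract [16]. There is therefore a continuous map $\Pi_j:\mathbb R^D\to\mathrm{Sym}^j$ with $\Pi_j\circ\Phi=\mathrm{id}$ on $\mathrm{Sym}^j$.

We construct $\mu\ge\nu$ inductively on the closed sets $Y_j=\{y\mid|\nu(y)|\ge N-j\}$. On $Y_0$, take $\mu=\nu$. Given $\mu$ on $Y_{j-1}$, extend $\Phi\circ\mu$ to a continuous $\Psi:Y\to\mathbb R^D$ by Tietze's theorem, and set
$$\mu(y)=\nu(y)+\Pi_j\big(\Psi(y)-\Phi(\nu(y))\big),\qquad y\in Y_j\setminus Y_{j-1}.$$
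This is continuous on $Y_j\setminus Y_{j-1}$. Suppose that points $y_l$ of this set converge to $y\in Y_{j-1}$. By (6), every subsequence has a further subsequence along which $\nu(y_l)\to\nu'\le\mu(y)$. Along it,
$$\mu(y_l)\to\nu'+\Pi_j\big(\Phi(\mu(y)-\nu')\big)=\mu(y).$$
Thus $\mu$ is continuous on $Y_j$, and $Y_N=Y$. ∎

When $p=1$, sorting $\mu(y)$ gives $N$ continuous real-valued functions. We will use this repeatedly.

A bound on the number of simultaneous minimizers does not by itself bound the mass. Two minimizers at $x$ may split along different sequences of states, and a weight must pay for both splittings at once. We therefore count all limits of the equations that minimizers satisfy.

Fix a finite partition of $\mathcal T$ into connected smooth semialgebraic manifolds [15]. Let $\boldsymbol\tau=(\tau_1,\dots,\tau_r)\in\mathcal T^r$ have distinct entries, lying in strata of dimensions $d_1,\dots,d_r$. Let $\Lambda(\boldsymbol\tau)$ be the span of the functionals
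$$\phi\mapsto\phi(\tau_j),\qquad\phi\mapsto D\phi(\tau_j)v\quad(v\text{ tangent to the stratum of }\tau_j)$$
on $C^\infty(\mathbb R^p)$. Its dimension is $r+\sum_jd_j$.

Let $\mathcal P_r$ be the space of polynomials of degree less than $2r$ in each variable. For any $\boldsymbol\tau\in(\mathbb R^p)^r$, let $I_{\boldsymbol\tau}\phi\in\mathcal P_r$ be the tensor-product Hermite interpolant of $\phi$. Its nodes in each variable are the corresponding coordinates of $\tau_1,\dots,\tau_r$, each taken twice, with multiplicities added when nodes coincide. The operator $I_{\boldsymbol\tau}$ fixes $\mathcal P_r$ and preserves values and first derivatives at each $\tau_j$. By the integral formula for divided differences, $I_{\boldsymbol\tau}\phi$ is continuous in $(\boldsymbol\tau,\phi)$, and $I_{\boldsymbol\tau}h(\cdot,x)$ is smooth in $(\boldsymbol\tau,x)$.

Define $\mathcal Z_r$ as the closure of
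$$\{(\boldsymbol\tau,\Lambda(\boldsymbol\tau)|_{\mathcal P_r})\mid\boldsymbol\tau\in\mathcal T^r\text{ has distinct entries}\}$$
in the product of $\mathcal T^r$ with the disjoint union of the Grassmannians of $\mathcal P_r^*$. It is compact and semialgebraic. Restriction to $\mathcal P_r$ is injective on $\Lambda(\boldsymbol\tau)$, and closure preserves the dimension of a semialgebraic set. Hence
$$\dim\{(\boldsymbol\tau,L)\in\mathcal Z_r\mid\dim L=\ell\}\le\ell-r.\tag{7}$$
For $z=(\boldsymbol\tau,L)\in\mathcal Z_r$, put $\Lambda(z)=\{\lambda\circ I_{\boldsymbol\tau}\mid\lambda\in L\}$. We say that $z$ *lies over* $\boldsymbol\tau$, and that $\phi$ *vanishes on* $z$ if $\Lambda(z)$ annihilates $\phi$. This is a closed condition on $(z,\phi)$.

**Lemma 1** (Restriction and union). *Suppose $\phi$ vanishes on $z\in\mathcal Z_r$, lying over $\boldsymbol\tau$.*

*(a) For each subtuple of $\boldsymbol\tau$ of length $s\ge1$, $\phi$ vanishes on an element of $\mathcal Z_s$ over that subtuple.*

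*(b) If $\phi$ also vanishes on $z'\in\mathcal Z_{r'}$, lying over a tuple $\boldsymbol\tau'$ with no entry in common with $\boldsymbol\tau$, then $\phi$ vanishes on an element of $\mathcal Z_{r+r'}$ over $(\boldsymbol\tau,\boldsymbol\tau')$.*

*Proof.* If $z_l\to z$, continuity of interpolation shows that $\Lambda(z)$ consists exactly of the pointwise limits of sequences $\lambda_l\in\Lambda(z_l)$. Choose the $z_l$ to come from tuples $\boldsymbol\tau_l$ with distinct entries, so that $\Lambda(z_l)=\Lambda(\boldsymbol\tau_l)$. It follows that the functionals in $\Lambda(z)$ are distributions supported on the entries of $\boldsymbol\tau$.

For (a), take the corresponding subtuples of $\boldsymbol\tau_l$ and a subsequential limit $z^-\in\mathcal Z_s$. Then $\Lambda(z^-)\subseteq\Lambda(z)$.

For (b), approximate $z'$ by $\boldsymbol\tau'_l$ in the same way. The tuples $(\boldsymbol\tau_l,\boldsymbol\tau_l')$ eventually have distinct entries, and give a subsequential limit $z''\in\mathcal Z_{r+r'}$. The space $\Lambda(z'')$ contains $\Lambda(z)+\Lambda(z')$ and has dimension $\dim\Lambda(z)+\dim\Lambda(z')$. The sum is direct because the supports are disjoint, so it equals $\Lambda(z'')$. ∎

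**Definition 4** (Generic family). The family $h$ is *generic* if there are no $x\in\mathbb R^n$ and $z\in\mathcal Z_{n+1}$ such that $h(\cdot,x)$ vanishes on $z$.

The next lemma justifies the name. In particular, an arbitrarily small state-independent change of the thresholds makes any family generic.

**Lemma 2** (Abundance). *For every smooth $h$, the family $h(\tau,x)+q(\tau)$ is generic for Lebesgue almost every $q\in\mathcal P_{n+1}$. Generic families are residual in $C^\infty(\mathbb R^p\times\mathbb R^n)$.*

*Proof.* Partition $\mathcal Z_{n+1}$ into finitely many smooth manifolds, and take one on which $\dim L=\ell$. Consider the triples $(z,x,q)$ such that $L$ annihilates $I_{\boldsymbol\tau}h(\cdot,x)+q$. For fixed $(z,x)$, these are $\ell$ independent affine conditions on $q$. By (7), the triples form a smooth manifold of dimension at most
$$(\ell-n-1)+n+(\dim\mathcal P_{n+1}-\ell)=\dim\mathcal P_{n+1}-1.$$
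Its projection to $\mathcal P_{n+1}$ has measure zero. Thus generic families are dense. Since $\mathcal Z_{n+1}$ is compact, Definition 4 restricted to a closed ball of states is an open condition. Intersecting over countably many balls proves the second claim. ∎

**Theorem 1** (Reduction to $n$ samples). *Every generic family has an $n$-sampling.*

*Proof.* Put $\phi_x=h(\cdot,x)-H(x)$. Let $X$ be the set of states $x$ for which $\phi_x$ vanishes on no element of $\mathcal Z_{n+1}$. It is open and contains $\{H=0\}$.

For $x\in X$ and $\tau\in\mathcal M(x)$, let $w(\tau,x)$ be the largest $r$ such that $\phi_x$ vanishes on an element of $\mathcal Z_r$ over $(\tau,\dots,\tau)$. A minimizer is a zero of $\phi_x$ and is critical along its stratum, so $w\ge1$. By Lemma 1, $w$ is finite and $\sum_{\tau\in\mathcal M(x)}w(\tau,x)\le n$.

Suppose (5) fails at $(\tau,x)$, and let $r=w(\tau,x)+1$. Then there are $x_l\to x$ and subsets of $\mathcal M(x_l)$ that shrink to $\tau$ and have total weight at least $r$. By Lemma 1, $\phi_{x_l}$ vanishes on some $z_l\in\mathcal Z_r$ lying over points of that subset. A subsequential limit lies over $(\tau,\dots,\tau)$, and $\phi_x$ vanishes on it. This contradicts the definition of $w$.

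Choose a closed neighborhood $X'\subseteq X$ of $\{H=0\}$, and apply Proposition 1 with $Y=\mathbb R^n$ and $\Gamma=\{(\tau,x)\mid x\in X',\ \tau\in\mathcal M(x)\}$. ∎

## IV. Barrier Functions Under Infinite Constraints

To obtain individual barrier functions, we must label the samples. For $p>1$ they cannot be sorted continuously, and they may exchange places along a loop of states.

An *$M$-labeling* of a continuous map $\pi:R\to Y$ is a cover of $R$ by $M$ closed sets on each of which $\pi$ is injective. In the next two lemmas, all spaces are locally compact, separable, and metrizable, and $\dim$ is covering dimension. We use Ostrand's theorem [17]: if $\dim Y\le d$, every open cover of $Y$ has an open refinement made of $d+1$ families of pairwise disjoint sets.

**Lemma 3** (Labeling without collisions). *Let $\pi:R\to Y$ be proper and locally injective, with at most $s\ge1$ points in each fiber. If $\dim Y\le d$, then $\pi$ has an $(s+d)$-labeling.*

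*Proof.* Over a small neighborhood of any point of $Y$, the space $R$ is a disjoint union of $s$ open sets, possibly empty, on which $\pi$ is injective. By Ostrand's theorem, there is an open cover $U_0,\dots,U_d$ of $Y$ with such a decomposition $\pi^{-1}(U_j)=\bigsqcup_{i=1}^sR_{j,i}$ for each $j$. Choose continuous $\psi_j:Y\to[0,1]$ vanishing off $U_j$ with $\max_j\psi_j=1$, and regard them also as functions on $R$. With $t_i=i/(s+1)$ and $R^0=R$, define the closed sets
$$E_{j,i}=R^j\cap R_{j,i}\cap\{\psi_j\ge t_i\},\qquad R^{j+1}=R^j\setminus\bigcup_i\big(R_{j,i}\cap\{\psi_j>t_i\}\big).$$

Fix $y\in Y$. Each point over $y$ removed at step $j$ lies in exactly one $E_{j,i}$. At most one point over $y$ lies in some $E_{j,i}$ without being removed, since this requires $\psi_j(y)=t_i$. At a step with $\psi_j(y)=1$, all remaining points over $y$ are removed. Hence the sets $E_{j,i}$ cover $R$, and at most $s+d$ of them meet any fiber.

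Number these sets $E_1,\dots,E_A$. The constant $1$ is a weight of mass at most $s+d$ on the closed set $\{(a,y)\mid y\in\pi(E_a)\}$. Proposition 1 with $p=1$ gives continuous functions $a_1,\dots,a_{s+d}:Y\to\mathbb R$ whose values at $y$ include every $a$ with $y\in\pi(E_a)$. The sets
$$\bigcup_{a=1}^A\big(E_a\cap\{a_l\circ\pi=a\}\big),\qquad l=1,\dots,s+d,$$
form the required labeling. ∎

We now resolve collisions in order of increasing multiplicity.

**Lemma 4** (Labeling with collisions). *Let $\mu:Y\to\mathrm{Sym}^N$ be continuous, with $N\ge2$ and $\dim Y\le d$. The projection $\pi$ from $\Gamma=\{(\tau,y)\mid\tau\in\mu(y)\}$ to $Y$ has a $(d+2)(N-1)$-labeling.*

*Proof.* Put $b(k)=1+(d+2)(k-1)$. If $k=k_1+\dots+k_r$ with $r\ge2$, then
$$\textstyle\sum_jb(k_j)\le b(k)-d-1.\tag{8}$$

**Clusters.** A *cluster at $y$* is a nonempty multiset $\nu\le\mu(y)$ with
$$\operatorname{diam}\nu<\operatorname{dist}(\nu,\mu(y)-\nu).$$
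Diameters and distances refer to supports, and the distance is infinite if $\nu=\mu(y)$. Let $\rho\in[0,1)$ be the ratio of the left side to the right side. Each point of $\mu(y)$, taken with its full multiplicity, is a cluster.

Two clusters at $y$ are nested or disjoint. Otherwise there are points $a\in\nu\cap\nu'$, $a'\in\nu\setminus\nu'$, and $a''\in\nu'\setminus\nu$, and then $|a-a'|<|a-a''|<|a-a'|$.

Let $V_k\subseteq\mathrm{Sym}^k\times Y$ be the space of clusters of size $k$. A cluster continues uniquely to nearby $y$, so $V_k\to Y$ is a local homeomorphism and $\dim V_k\le d$. Let $\Omega_k\subseteq\Gamma$ be the open set of points belonging to a cluster of size $k$. The map $c:\Omega_k\to V_k$ sending a point to that cluster is continuous and proper. Let $D_k\subseteq V_k$ be the closed set of clusters of diameter zero. Finally, let $\Gamma^k\subseteq\Gamma$ be the open set of points of multiplicity at most $k$. Then $\Omega_k\subseteq\Gamma^k$ and $c^{-1}(D_k)=\Gamma^k\setminus\Gamma^{k-1}$.

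**Induction hypothesis.** For each $k<N$, we construct a proper continuous surjection $q:R\to\Gamma^k$ such that:

- $\pi\circ q$ is locally injective;
- each cluster $\nu$ that is maximal under inclusion among clusters of size at most $k$ has at most $b(|\nu|)$ points of $R$ above it.

For $k=1$, take the identity map of $\Gamma^1$.

**Labeling the next clusters.** Suppose $q$ has been constructed for $k-1$, where $2\le k\le N$, and let $R'=q^{-1}(\Omega_k)$. The map $c\circ q:R'\to V_k\setminus D_k$ is proper and locally injective. Each cluster in $V_k\setminus D_k$ is a disjoint union of at least two maximal clusters of size at most $k-1$. By (8), the fibers of $c\circ q$ have at most $b(k)-d-1$ points. Lemma 3 gives a labeling $R_1,\dots,R_M$ of this map, with $M=b(k)-1$.

If $k=N$, then $V_N\cong Y$. The sets $q(R_i)\cup c^{-1}(D_N)$ form a labeling of $\pi$, which proves the lemma.

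**Completing the induction.** If $k<N$, choose $0<r_1<\dots<r_M<1$, and regard $\rho$ as a function on $\Omega_k$ and on $R'$. Replace $R$ by the disjoint union of the spaces
$$R^{\rm out}=(R\setminus R')\cup\bigcup_i\big(R_i\cap\{\rho\ge r_i\}\big),$$
$$E_i=q\big(R_i\cap\{\rho\le r_i\}\big)\cup c^{-1}(D_k),\qquad i=1,\dots,M.$$
Map $R^{\rm out}$ to $\Gamma^k$ by $q$, and each $E_i$ by inclusion. The resulting map is surjective. Its composition with $\pi$ is locally injective, since $c$ is injective on each $E_i$.

We check properness. The set $R^{\rm out}$ is closed in $R$, and its image avoids the neighborhood $\{\rho<r_1\}$ of $\Gamma^k\setminus\Gamma^{k-1}$. Hence it maps properly to $\Gamma^k$. Each $E_i$ is closed in $\Omega_k\cap\{\rho\le r_i\}$, and this set is closed in $\Gamma^k$. Indeed, a limit of clusters with $\rho\le r_i$ is again such a cluster unless the distance to the remaining points tends to zero. In that case the diameter also tends to zero, and the limit point has multiplicity greater than $k$.

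Above a cluster of size $k$, each $i$ with $r_i\le\rho$ contributes at most one point of $R^{\rm out}$. Each $i$ with $r_i\ge\rho$ contributes at most one point of $E_i$. The total is at most $M+1=b(k)$. Every other maximal cluster of size at most $k$ is disjoint from $\Omega_k$, so its count is unchanged. ∎

Each label selects an active index continuously, though usually not differentiably. Continuity is enough.

**Lemma 5** (One label gives one barrier function). *Let $K\subseteq\{H=0\}$ be closed, and let $\sigma:K\to\mathcal T$ be continuous with $\sigma(y)\in\mathrm{Act}(y)$. There is $G\in C^1(\mathbb R^n)$ that is positive on $\mathcal S\setminus K$ and satisfies $G(y)=0$ and $\nabla G(y)=\nabla h(\sigma(y),y)$ for $y\in K$.*

*Proof.* If $K$ is empty, take $G=1$. Otherwise let $\Delta(x)=\operatorname{dist}(x,K)$. Whitney's construction [14, Ch. VI] gives a smooth, locally finite partition of unity $\{\chi_j\}$ on $\mathbb R^n\setminus K$ with bounded overlap. It also gives points $y_j\in K$ such that, on the support of $\chi_j$,
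$$|\nabla\chi_j(x)|\le C/\Delta(x),\qquad|x-y_j|\le C\Delta(x).$$
Set $G=0$ on $K$ and $G(x)=\sum_j\chi_j(x)h(\sigma(y_j),x)$ elsewhere. Then $G\ge H$, and $G$ is smooth off $K$.

Fix $x_0\in K$. For $y,y'\in K$ in the ball of radius $\delta$ about $x_0$, consider $F=h(\sigma(y),\cdot)-h(\sigma(y'),\cdot)$. Continuity of $\sigma$ gives $|\nabla F|\le\varepsilon(\delta)$ on that ball, where $\varepsilon(\delta)\to0$ as $\delta\to0$. Since $F(y)\le0\le F(y')$, the function $F$ vanishes somewhere on the segment from $y$ to $y'$. Thus, on the ball,
$$|h(\sigma(y),x)-h(\sigma(y'),x)|\le\varepsilon(\delta)\max\{|x-y|,|x-y'|\}.\tag{9}$$
Apply (9) with $y'=x_0$ and $y=y_j$, or $y=x$ if $x\in K$. This gives $G(x)=h(\sigma(x_0),x)+o(|x-x_0|)$. Hence $G$ has the stated derivative at $x_0$, and this derivative is continuous along $K$.

For $x\notin K$, let $y'$ be a nearest point of $K$. Since $\sum_j\nabla\chi_j=0$,
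$$\nabla G(x)=\sum_j\chi_j(x)\nabla h(\sigma(y_j),x)+\sum_j\big(h(\sigma(y_j),x)-h(\sigma(y'),x)\big)\nabla\chi_j(x).$$
As $x\to x_0$, the first sum tends to $\nabla G(x_0)$, and the second tends to zero by (9). Thus $G\in C^1$. Finally, add to $G$ a smooth nonnegative function whose zero set is $K$. Its derivative vanishes on $K$. ∎

**Theorem 2** (Reduction to finitely many barrier functions). *Let $h$ be generic and satisfy Assumption 1. Then $\mathcal S$ has an exact description with at most $n^2$ functions. If $\mathcal T\subset\mathbb R$, then $n$ functions suffice.*

*Proof.* Restrict the sampling from Theorem 1 to $Y=\partial\mathcal S$. If $p=1$ or $n=1$, it consists of $n$ continuous functions, whose graphs form an $n$-labeling. Otherwise, $Y$ has empty interior in $\mathbb R^n$, so $\dim Y\le n-1$ [17]. Lemma 4 then gives a labeling with $n^2-1$ sets.

Intersect each label with the closed set $\{(\tau,x)\mid x\in\partial\mathcal S,\ \tau\in\mathrm{Act}(x)\}$. Since $\mathcal T$ is compact, the result is the graph of a continuous map $\sigma_i$ on a closed set $K_i\subseteq\partial\mathcal S$. Lemma 5 gives functions $G_i$ that are nonnegative on $\mathcal S$ and satisfy (4).

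It remains to exclude states outside $\mathcal S$. Fix $x_0\in\partial\mathcal S$ and a direction $v$ from Assumption 1. Choose an open ball $B$ about $x_0$ that misses every $K_i$ not containing $x_0$, and on which $\nabla G_i\,v>0$ for all other $i$. By (3), some $s>0$ satisfies $x_0+sv\in B$ and $H(x_0+sv)>0$. For $x\notin\mathcal S$ sufficiently near $x_0$, the segment from $x$ to $x+sv$ lies in $B$ and meets $\partial\mathcal S$ at a point $y\ne x$. This point belongs to some $K_i$, and $G_i(x)<G_i(y)=0$.

Hence there is an open set $O\supseteq\mathcal S$ with $\min_iG_i<0$ on $O\setminus\mathcal S$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals zero near $\mathcal S$ and one outside $O$. The functions $(1-\chi)G_i-\chi$ form an exact description. ∎

The following examples show the limits of Theorems 1 and 2. The second is the classical swallowtail. By a *well-posed finite description* we mean any finite $C^1$ family that defines $\mathcal S$ and satisfies Assumption 1. Perturbations are small in $C^\infty$ on a compact neighborhood of $\mathcal T\times\{0\}$.

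**Proposition 2** (Sharpness).

*(a) For every $n$, a nonempty open set of families with $\mathcal T=[0,1]$ needs at least $n$ samples, and at least $n$ functions in any well-posed finite description.*

*(b) For $n\ge3$, a nonempty open set of families with $\mathcal T=[-1,1]$ has no well-posed finite description of class $C^{1,\beta}_{\rm loc}$ with $\beta>1/3$.*

*(c) Some analytic family satisfying Assumption 1 has no finite sampling and no well-posed finite description.*

*Proof.* (a) Choose distinct $\tau_1,\dots,\tau_n\in(0,1)$ with Lagrange polynomials $\ell_j$, and let
$$h=\prod_j(\tau-\tau_j)^2+\sum_jx_j\ell_j(\tau).$$
At $x=0$ there are $n$ nondegenerate minimizers, and their minimum values have the identity as Jacobian in $x$. After a small perturbation, these values still vanish together at a nearby state, with independent gradients. That state has $n$ active indices, and its tangent cone has $n$ facets.

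(b) Let $h$ be a small perturbation of $\tau^4+x_1\tau^2+x_2\tau+x_3$, and hold any further state coordinates at zero. The inverse function theorem gives $(\tau_0,x_0)$ at which $\partial_\tau^ih=0$ for $0\le i\le3$. For small $s\neq0$ and $\tau=\tau_0+s$, it also gives a solution $x(s)=x_0+O(|s|^3)$ of
$$h(\tau,x)=0,\qquad\partial_\tau h(\tau,x)=0,\qquad\partial_\tau^2h(\tau,x)=\partial_\tau^2h(\tau,x_0).$$
Since $\partial^4_\tau h>0$, we have $\partial_\tau^2h(t,x(s))\ge c(t-\tau_0)^2-C|s|^3$ on $\mathcal T$, with $c>0$. The mean of $(t-\tau_0)^2$ over any interval with endpoint $\tau$ is at least $s^2/4$. Therefore $\partial_\tau h(t,x(s))$ has the sign of $t-\tau$, and $\mathrm{Act}(x(s))=\{\tau\}$.

The tangent cone at $x(s)$ is thus a half-space. Its unit normal differs from the limit at $s=0$ by at least $c'|s|$, because $\nabla h$ and $\partial_\tau\nabla h$ are independent at $(\tau_0,x_0)$. In a well-posed finite description, one function is active along a sequence $x(s_l)\to x_0$. Its gradient is nonzero at $x_0$ and points along the normal at each $x(s_l)$. Regularity $C^{1,\beta}$ would give $c'|s_l|\le C'|s_l|^{3\beta}$, which forces $\beta\le1/3$.

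(c) For $h=x_3+x_1\cos\tau+x_2\sin\tau$ on $[0,2\pi]$, every index is active at the origin, and the tangent cone there is not polyhedral. ∎

## V. Control with Finitely Many Constraints

Let $\mu$ be an $N$-sampling. Spare samples may lie outside $\mathcal T$, so we define
$$\hat h(\tau,x)=\max\{h(\tau,x),\,H(x)+\operatorname{dist}(\tau,\mathcal T)\},$$
which equals $h$ for $\tau\in\mathcal T$. Fix a continuous nominal controller $k_{\rm d}$, an extended class $\mathcal K$ function $\alpha$, and $\theta_{\rm d}\in\mathbb R$. The sampled version of the optimal-decay filter of [2] is
$$\begin{aligned}(k(x),\theta(x))=\operatorname*{argmin}_{u\in\mathcal U,\ \omega\ge0}\quad&|u-k_{\rm d}(x)|^2+(\omega-\theta_{\rm d})^2\\ \text{s.t.}\quad&\dot h(\tau,x,u)\ge-\omega\,\alpha(\hat h(\tau,x)),\quad\tau\in\mu(x).\end{aligned}\tag{10}$$

**Theorem 3** (Safety with $n$ constraints). *Let $\mu$ be an $N$-sampling; for generic $h$, one may take $N=n$. Suppose that whenever $H(x)=0$, some $u\in\mathcal U$ satisfies $\dot h(\tau,x,u)>0$ for all $\tau\in\mathrm{Act}(x)$. Then:*

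*(a) Problem (10) is feasible, and $k$ is continuous, on an open neighborhood of $\mathcal S$.*

*(b) Every closed-loop solution starting in $\mathcal S$ remains in $\mathcal S$ on its interval of existence.*

*(c) At each $x\in\mathcal S$, an input $u\in\mathcal U$ is feasible for some $\omega$ if and only if $\dot h(\tau,x,u)\ge0$ for all $\tau\in\mathrm{Act}(x)$.*

*Proof.* At $x\in\mathcal S$, the samples with $\hat h=0$ are exactly the active indices. The finitely many others have $\hat h>0$, so for any fixed $u$ their constraints hold strictly when $\omega$ is large. This proves (c). It also shows that the sampled inequalities can be satisfied strictly on $\mathcal S$, and hence on an open neighborhood.

Let $x_l\to x$ in this neighborhood, and order the samples so that they converge. A strictly feasible point at $x$ remains feasible at $x_l$, so the minimizers are bounded. Their limit points are feasible at $x$. Every feasible point at $x$ is a limit of strictly feasible ones, so these limit points are optimal. Uniqueness of the minimizer gives (a).

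If a solution left $\mathcal S$, there would be $t_1<t_2$ with $H(x(t_1))=0$ and $H(x(t))<0$ on $(t_1,t_2]$. We may assume that $\mu(x(t))$ contains $\mathcal M(x(t))$ on this interval. By (3) and (10), the right derivative of $H(x(t))$ is at least $-\theta\,\alpha(H)\ge0$ there. This is a contradiction, proving (b). ∎

By (c), the constraints exclude only inputs that violate Nagumo's necessary condition. The same proof applies to the exact description of Theorem 2, viewed as a family with a finite index set.

## VI. Application to Backup CBFs

Strict feasibility can fail for backup CBFs, for instance when the backup trajectory grazes the constraint at the initial time and the input does not affect that constraint to first order. The structure of the backup flow lets us dispense with it.

Let $k_{\rm b}:\mathbb R^n\to\mathcal U$ be continuous, and suppose $F_{\rm b}=f+gk_{\rm b}$ is smooth with complete flow $\varphi_\tau$. Given smooth $h_{\rm c},h_{\rm b}$ and $T>0$, take $\mathcal T=[0,T]$ and
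$$h(\tau,x)=h_{\rm c}(\varphi_\tau(x)),\qquad h_T(x)=h_{\rm b}(\varphi_T(x)),$$
$$\mathcal S_I=\{H\ge0,\ h_T\ge0\},\qquad\mathcal S_I^+=\{H>0,\ h_T>0\}.$$

**Assumption 2** (Backup data). The set $\mathcal S_I$ is compact. The set $\mathcal S_{\rm b}=\{h_{\rm b}\ge0\}$ is forward invariant for $F_{\rm b}$. On $\mathcal S_{\rm b}$, we have $h_{\rm c}>0$ and $\nabla h_{\rm b}F_{\rm b}\ge-\alpha_{\rm b}(h_{\rm b})$ for a locally Lipschitz class $\mathcal K$ function $\alpha_{\rm b}$.

Given sample times $\tau_i(x)$ and a locally Lipschitz class $\mathcal K$ function $\alpha$, consider
$$\begin{aligned}k(x)=\operatorname*{argmin}_{u\in\mathcal U}\quad&|u-k_{\rm d}(x)|^2\\ \text{s.t.}\quad&\dot h(\tau_i,x,u)\ge\min\{0,\partial_\tau h(\tau_i,x)\}-\alpha(h(\tau_i,x)),\quad i=1,\dots,N,\\ &\dot h_T(x,u)\ge-\alpha_{\rm b}(h_T(x))-\alpha(h_T(x)).\end{aligned}\tag{11}$$
The term $\min\{0,\partial_\tau h\}$ vanishes at every minimizer in $[0,T)$, so it does not weaken the constraints that determine safety.

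**Theorem 4** (Finite backup filter). *Let Assumption 2 hold. If $F_{\rm b}$ and $h_{\rm c}$ are real analytic, there are finitely many continuous functions $\tau_1,\dots,\tau_N:\mathbb R^n\to[0,T]$ such that, for every such $\alpha$ and every continuous $k_{\rm d}$:*

*(a) Problem (11) is feasible on $\mathcal S_I$, and $k$ is continuous on $\mathcal S_I^+$.*

*(b) Closed-loop solutions exist from every point of $\mathcal S_I^+$. Each extends to all $t\ge0$ and remains in $\mathcal S_I^+$.*

*For smooth data, the same conclusions hold with $N=n$ after replacing $h_{\rm c}$ by $h_{\rm c}+q$, for almost every polynomial $q$ on $\mathbb R^n$ of degree at most $2n+1$ for which Assumption 2 holds.*

*Proof.* **Sample times.** Let $Z=\mathcal S_I\cap\{H=0\}$. For $\tau\in\mathcal M(x)$, let $o(\tau,x)$ be the order of vanishing of $h(\cdot,x)-H(x)$ at $\tau$. A finite order at an interior minimizer is even. Define
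$$w=o/2\ \text{ on }(0,T),\qquad w=\lfloor o/2\rfloor+1\ \text{ at }0\text{ and }T.$$
By Rolle's theorem, a zero of finite order $o$ splits under small perturbations into zeros of total order at most $o$. This implies (5). It also shows that the states at which the total weight is at most $N$ form an open set.

On $Z$ we have $h(T,x)>0$. In the analytic case, $h(\cdot,x)$ therefore has finitely many zeros in $[0,T]$, all of finite order. Compactness gives a bound $N$ for the total weight on a closed neighborhood of $Z$. Apply Proposition 1, sort the samples, and clip them to $[0,T]$. The resulting functions $\tau_i$ include all minimizers near $Z$.

**The generic count.** We show that the total weight on $Z$ is at most $n$ for almost every $q$, counting infinite order as infinite weight. For $x\in Z$, the orbit of $x$ is neither periodic nor an equilibrium. Otherwise it would equal the forward orbit of $\varphi_T(x)$ and lie in $\mathcal S_{\rm b}$, where the constraint is strictly positive.

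If the total weight exceeds $n$, choose zeros $t_j$ and integers $1\le k_j\le w(t_j,x)$ with $\sum_jk_j=n+1$. At an interior $t_j$, the derivatives of orders $0,\dots,k_j$ vanish. At an endpoint, those of orders $0,\dots,k_j-1$ vanish. If $r$ of the chosen zeros are interior, these are $n+1+r\le2n+2$ affine conditions on $q$. They depend on $n+r$ parameters, namely $x$ and the interior times.

The points $\varphi_{t_j}(x)$ are distinct and are not equilibria, which is an open condition on the parameters. Choose a linear function $\ell$ that separates these points and satisfies $\nabla\ell\,F_{\rm b}\ne0$ at each. Hermite interpolation by polynomials in $\ell$ shows that the conditions on $q$ are independent. As in Lemma 2, the exceptional $q$ lie in the image of a manifold of dimension one less than the polynomial space. There are finitely many patterns of integers $k_j$ and endpoints, so the exceptional set has measure zero. The preceding construction then applies with $N=n$.

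**Feasibility.** A flow preserves its own vector field. Hence
$$\dot h(\tau,x,k_{\rm b}(x))=\partial_\tau h(\tau,x),\qquad\dot h_T(x,k_{\rm b}(x))=(\nabla h_{\rm b}F_{\rm b})(\varphi_T(x)).$$
Thus $k_{\rm b}(x)$ satisfies the $N+1$ inequalities of (11) on $\mathcal S_I$, and strictly on $\mathcal S_I^+$. Continuity follows as in Theorem 3. Also $|k-k_{\rm d}|\le|k_{\rm b}-k_{\rm d}|$, so $k$ is bounded on $\mathcal S_I$.

**Safety.** Peano's theorem gives solutions in the open set $\mathcal S_I^+$. If a maximal one ended at a finite time, it would converge to some $x_1\in\mathcal S_I\setminus\mathcal S_I^+$. The last constraint of (11) and the comparison lemma give $h_T(x_1)>0$, so $x_1\in Z$. Near $x_1$, every minimizer is a sample and differs from $T$. Therefore $\partial_\tau h\ge0$ at each minimizer, and (3) gives $\frac{d}{dt}H\ge-\alpha(H)$ almost everywhere. Since $\alpha$ is locally Lipschitz, $H$ cannot reach zero in finite time. This contradicts $x_1\in Z$. ∎

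Theorem 4 does not assert continuity of $k$ on $\mathcal S_I\setminus\mathcal S_I^+$, or existence of solutions starting there.

## VII. Conclusion

For a generic smooth family on a compact semialgebraic index set, $n$ moving samples capture all active constraints, and this number is optimal. Well-posed safe sets of such families also have exact $C^1$ descriptions, with $n$ functions for a scalar index and at most $n^2$ in general. These reductions give finite safety filters without shrinking the safe set. It remains open whether $n$ barrier functions suffice for every index dimension, and how efficiently the samples can be computed online.
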